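# Minimax rates for the likelihood ratio and the KL divergence under bracketing entropy and moment conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-sample estimation of the likelihood ratio $g_0=dP/dQ$ and the Kullback–Leibler (KL) divergence when $g_0$ lies in a class whose $L_r(Q)$ bracketing entropy is $O(\delta^{-\gamma})$. Nguyen, Wainwright and Jordan treated $r=2$ and $\gamma<2$, for ratios bounded away from zero and infinity. We allow every $r>1$ and $\gamma>0$, and replace the two bounds by moments of order $a\ge r$ for $g_0$ and of order $b\ge0$ for $1/g_0$.

One estimator, which uses none of these four parameters, has risk $O(n^{-\theta})$ for the ratio in KL loss and $O(n^{-\theta}+n^{-1/2})$ for the divergence. The exponent $\theta$ is explicit, and a factor $\log^2 n$ enters only on certain boundaries between regimes. A least favorable class shows that neither exponent can be improved. This estimator is not computationally efficient. For $r=2$ and $\gamma<2$, under a moment condition on the envelope of the class, we show that the original penalized program, suitably tuned, attains the same rates in probability.

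## 1 Introduction

The KL divergence depends on two densities only through their ratio and the law of that ratio. It is therefore natural to estimate it under assumptions on the ratio alone. Nguyen, Wainwright and Jordan [11] did so by minimizing a penalized convex risk. Their Theorem 2 assumes that the ratio is bounded away from zero and infinity, that the balls of the model are uniformly bounded, and that these balls have $L_2(Q)$ bracketing entropy exponent $\gamma<2$. It gives the squared Hellinger rate $n^{-2/(2+\gamma)}$. If the whole model is also bounded away from zero, it gives the rate $n^{-1/(2+\gamma)}$ for the divergence.

The boundedness assumptions exclude simple pairs, such as most beta distributions against the uniform. This paper determines what the entropy condition guarantees without them. The rate is the slowest of three, coming from the regions where the ratio is moderate, small and large. For example, under the entropy condition of [11] alone, the exponent is $\min\{1/2,1/(1+\gamma)\}$ for every $\gamma>0$. For the divergence this is faster than the rate in [11], although all boundedness assumptions have been removed.

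The key to the analysis is to write the ratio as a product of factors with values in $[1,2]$, one for each dyadic layer of its range. Each factor is fitted at its own resolution, which is chosen from the data.

**Related work.** The journal version [12, Theorem 3] improves the divergence rate to $n^{-1/2}$ under the same two-sided bounds. Its Theorem 2(a) allows a vanishing ratio for Hellinger estimation, but needs a bounded class and an entropy exponent below 2 for the functions $\sqrt{(g+g_0)/2}$. Holzmann and Meister [7] obtain asymptotic normality for Hölder ratios of smoothness above $d/2$, given known upper and lower bounds on the ratio. Berrett and Samworth [2] construct efficient divergence estimators when both densities are smooth.

Adaptive kernel estimators of the ratio are studied in [21]. Unbounded ratios are treated by Xu, Yu and Huang [20] with neural networks under sub-exponential tail conditions. Liu, Fan, Shi and Guo [9] give $L_2$ upper bounds under a moment of order above two and a kernel source condition. For a single smooth density, the slowdown caused by zeros is known from Birgé [4] and, for the entropy functional, from Han et al. [6]. We know of no earlier matching upper and lower bounds in terms of entropy and both tails of the ratio.

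Several of our tools are borrowed. Minimum contrast estimators can be suboptimal when $\gamma>2$ [5], and the remedy of empirical covers with sample splitting comes from [10, 13, 3]. Our complexity penalty follows Barron [1]. Decomposing a loss over thresholds is standard [14], and Langford and Zadrozny [8] combine threshold rules that need not be nested. The telescoping estimator [15] is also a product, but of ratios between intermediate distributions. We also use cross-fitting [16] and the mixture method for lower bounds [17].

Section 2 gives the layer decomposition. Section 3 states the results and Section 4 constructs the estimator. Sections 5–7 contain the proofs.

## 2 Background

Let $P\ll Q$ be probability measures on a measurable space $\mathcal X$, and let $g_0=dP/dQ$. We write $Pf=\int f\,dP$, so that the KL divergence is $D_K=P\log g_0$. For $g\ge0$ define

$$K(g)=Q(g-g_0)-P\log\frac g{g_0},\qquad h_Q^2(g_0,g)=\tfrac12\,Q(\sqrt g-\sqrt{g_0})^2 .$$

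**Variational representation.** As in [11],

$$P\log g-Qg+1=D_K-K(g),\qquad K(g)\ge2h_Q^2(g_0,g).\tag{1}$$

The inequality follows from $\log x\le2(\sqrt x-1)$. Thus a bound on the KL loss $K$ implies a Hellinger bound.

**Layers.** A *level* is a number $t=2^j$ with $j\in\mathbb Z$. Sums and products over $s$ or $t$ always run over levels. Put

$$\bar t=t\vee1,\qquad u_t(g)=(g/t\vee1)\wedge2,\qquad u_t^*=u_t(g_0).$$

For $u:\mathcal X\to[1,2]$, the excess risk at level $t$ is $\mathcal E_t(u)=Qe_t(u)$, where

$$e_t(u)=t(u-u_t^*)-g_0\log\frac u{u_t^*}=t\int_{u_t^*}^{u}\frac{y-g_0/t}{y}\,dy\ \ge0.\tag{2}$$

We will use three immediate consequences of (2):

$$e_t(1)\le g_0\mathbf 1\{g_0>t\},\qquad e_t(2)\le t\mathbf 1\{g_0<2t\},\qquad e_t(u)\le g_0\mathbf 1\{u<2\}\ \text{ on }\{g_0\ge2t\}.\tag{3}$$

**Lemma 1.** *For any functions $u_t:\mathcal X\to[1,2]$ indexed by the levels $2^{-J}\le t<2^J$,*

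$$K\Big(2^{-J}\prod_tu_t\Big)\le\sum_t\mathcal E_t(u_t)+2^{-J}+P\log_+(2^{-J}g_0).$$

*Proof.* We have $2^{-J}\prod_{s<t}u_s\le t$. Telescoping therefore gives

$$2^{-J}\prod_tu_t\le2^{-J}+\sum_tt(u_t-1).$$

For $u_t=u_t^*$ this is an equality, and the product is $g_*=(g_0\vee2^{-J})\wedge2^J$. Since the logarithm of the product is additive, $K(2^{-J}\prod_t u_t)-K(g_*)\le\sum_t\mathcal E_t(u_t)$. Finally, $K(g_*)\le2^{-J}+P\log_+(2^{-J}g_0)$. ∎

## 3 Penalized estimation of the ratio and the divergence

We observe $3n$ independent points from each of $P$ and $Q$, and are given classes $\mathcal G_1,\mathcal G_2,\dots$ of nonnegative functions. The main example is $\mathcal G_M=\{g\ge0:I(g)\le M\}$ for a complexity measure $I$. Fix exponents

$$\gamma>0,\qquad1<r\le a\le\infty,\qquad0\le b\le\infty .$$

Our first assumption is that, for some $M$ and some $A\ge1+\log M$,

$$g_0\in\mathcal G_M,\qquad\mathcal H^B_\delta(\mathcal G_M,L_r(Q))\le A\delta^{-\gamma}\quad(0<\delta\le1).\tag{4}$$

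Here $\mathcal H^B_\delta$ is the logarithm of the least number of brackets $[\alpha,\beta]$ needed to cover the class, with $0\le\alpha\le\beta\in L_r(Q)$ and size $\|\beta-\alpha\|_{L_r(Q)}\le\delta$.

Our second assumption is that, for some $B\ge1$,

$$\|g_0\|_{L_a(Q)}\le B,\qquad\|1/g_0\|_{L_b(Q)}\le B.\tag{5}$$

For $b=0$ the second inequality is dropped. Hence (4) alone implies (5) with $a=r$, $b=0$ and some $B$.

Let $p=r\wedge2$, and define

$$\theta_0=\frac p{p+\gamma},\qquad\theta_-=\frac{1+b}{1+b+\gamma(1+b/r)},\qquad\theta_+=\frac{a-1}{a+\gamma(a/r-1)},\qquad\theta=\min\{\theta_0,\theta_-,\theta_+\}.$$

We set $\theta_-=\infty$ if $b=\infty$, and $\theta_+=\infty$ if $a=\infty$. Note that $\theta<1$ and $\theta\le1-1/a$. The exponents are called *critical* if $\theta_0=\min\{\theta_-,\theta_+\}$. Put $\ell_n=\log^2(en/A)$ in the critical case and $\ell_n=1$ otherwise.

Our main result concerns the estimators $\hat g$ and $\hat D_K$ of Section 4, which depend only on the data and the sequence $(\mathcal G_M)$.

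**Theorem 2.** *Assume (4) and (5), and let $n\ge A$. The following hold with a constant $C$ depending only on $r,\gamma,a,b,B$.*

*(a) The ratio estimator satisfies*
$$2\,\mathbb E\,h_Q^2(g_0,\hat g)\le\mathbb E\,K(\hat g)\le C\ell_n(A/n)^\theta .$$

*(b) The divergence estimator satisfies*
$$\mathbb E|\hat D_K-D_K|\le C\big(n^{-1/2}+\ell_n(A/n)^\theta\big).$$
*If $\theta>1/2$, then for fixed $(P,Q)$,*
$$\sqrt{3n}\,(\hat D_K-D_K)\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\operatorname{Var}_P(\log g_0)+\operatorname{Var}_Q(g_0).$$

The variance $\sigma^2$ is the nonparametric efficiency bound [2]. For $r=2$, the norm used in [11], the extreme cases are as follows.

| Bounds on $g_0$ | $(a,b)$ | $\theta$ |
|---|---|---|
| above and below | $(\infty,\infty)$ | $2/(2+\gamma)$ |
| above only | $(\infty,0)$ | $1/(1+\gamma)$ |
| below only | $(2,\infty)$ | $\min\{1/2,\,2/(2+\gamma)\}$ |
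| none | $(2,0)$ | $\min\{1/2,\,1/(1+\gamma)\}$ |

For $r=2$ the only critical case is $\gamma=2$, $b=\infty$, $a<\infty$. Since (4) involves a single $M$, the theorem also covers log-ratios in a Gaussian reproducing kernel Hilbert space on a compact domain. That model is used in [11] but falls outside its theorem.

Next we return to the program of [11]. With $P_n,Q_n$ the empirical measures of $n$ points from each law, it defines

$$\tilde g\in\operatorname*{argmin}_{g\ge0,\ I(g)<\infty}\Big\{Q_ng-P_n\log g+\frac{\lambda_n}2I^2(g)\Big\},\qquad\tilde D_K=P_n\log\tilde g-Q_n\tilde g+1.$$

Write $\mathbb L_n=(P_n-P)\log g_0-(Q_n-Q)g_0$.

**Theorem 3.** *Let $r=2$, $\gamma<2$, $\mathcal G_M=\{g\ge0:I(g)\le M\}$ and $I(g_0)<\infty$, and assume (5). Suppose that for all $M\ge1$ and $\delta>0$,*

$$\mathcal H^B_\delta(\mathcal G_M,L_2(Q))\le A(M/\delta)^\gamma,\qquad\|G_M\|_{L_a(Q)}\le BM,$$

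*where $G_M$ is an envelope of $\mathcal G_M$. If $\lambda_n^{-1}=O(n^\theta)$, then*

$$h_Q^2(g_0,\tilde g)=O_P(\lambda_n),\qquad I(\tilde g)=O_P(1),\qquad\tilde D_K-D_K=\mathbb L_n+O_P(\lambda_n).$$

*In particular, $\lambda_n\asymp n^{-\theta}$ gives $\tilde D_K-D_K=O_P(n^{-1/2}+n^{-\theta})$, and gives $\sqrt n(\tilde D_K-D_K)\Rightarrow\mathcal N(0,\sigma^2)$ when $\theta>1/2$.*

The case $a=b=\infty$ contains the rates of [11, Theorem 2] and [12, Theorem 3], without their lower bound on the model.

**Theorem 4.** *For any exponents $(r,\gamma,a,b)$ in the stated ranges, there are a class $\mathcal G_1$ on $[0,1]$ and constants $A,B,c>0$ such that, for all $n$,*

$$\inf_{\check g}\sup_{P,Q}\Pr\big(h_Q^2(g_0,\check g)\ge cn^{-\theta}\big)\ge\tfrac14,\qquad\inf_{\check D}\sup_{P,Q}\Pr\big(|\check D-D_K|\ge c(n^{-\theta}+n^{-1/2})\big)\ge\tfrac14 .$$

*The infima are over all estimators. The suprema are over pairs satisfying (4) and (5) with $M=1$. The bounds persist if the envelope of $\mathcal G_1$ is required to have $L_a(Q)$ norm at most $B$.*

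For example, when $r=2$ and $b<\infty$, assumptions (4) and (5) guarantee the parametric rate for $D_K$ if and only if $\gamma\le2(1+b)/(2+b)$. Theorem 4 concerns a least favorable class, and a particular class may permit faster rates. We do not determine the correct logarithmic factor in the critical case.

## 4 Algorithm: dictionaries and layerwise selection

Split each sample into three blocks of size $n$. In each step, $P_n$ and $Q_n$ refer to the block used in that step. As usual, all choices are assumed to be made measurably.

**Step 1: dictionaries (first block).** Fix a level $s$, integers $M,k\ge1$ and a tolerance $\epsilon>0$. Write $f_g=(g/s)\wedge5$, and define the diameter of a set $\mathcal C\subset\mathcal G_M$ as

$$\sup_{g,g'\in\mathcal C}Q_n\big(|f_g-f_{g'}|-\epsilon\big)_+^2 .$$

Partition $\mathcal G_M$ into at most $e^k$ cells so that the largest diameter is within $1/n$ of its infimum over such partitions. From each cell $\mathcal C$ choose a *representative* $g\in\mathcal C$ minimizing

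$$\max_{g'\in\mathcal C}P_n(g\le3s,\ g'\ge5s).\tag{6}$$

This choice guards against underestimating the ratio in regions that the sample from $Q$ rarely visits.

The dictionary $\mathcal D_{s,k}$ consists of the representatives for all $M\le e^k$ and all $\epsilon\in\{2^{-3},\dots,2^{-k-2}\}$. It has at most $e^{3k}$ members.

**Step 2: selection (second block).** Fix a level $t$. For any level $t'\ge t$ and any functions $g_s\in\mathcal D_{s,k_s}$, $t\le s\le t'$, form the *candidate*

$$u=\begin{cases}2&\text{if }g_s\ge2s\text{ for some }t<s\le t',\\ u_t(g_t)&\text{otherwise,}\end{cases}\qquad\text{with cost }k(u)=\sum_sk_s.\tag{7}$$

Add the constant candidates $1$ and $2$, with costs $0$ and $1$ respectively. An integer $k\ge1$ has $2^{k-1}$ compositions, so at most $e^{4k}$ candidates have cost $k$. Let $\hat u_t$ be a candidate minimizing

$$tQ_nu-P_n\log u+\operatorname{pen}(u),\qquad\operatorname{pen}(u)=120\,\bar t\,k(u)/n .$$

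With $J=\lceil\log_2(2n)\rceil$, set

$$\hat g=2^{-J}\prod_{2^{-J}\le t<2^J}\hat u_t .$$

**Step 3: evaluation (third block).** Compute $P_n\log\hat g-Q_n\hat g+1$. The estimator $\hat D_K$ is the average of this quantity over the three cyclic orderings of the blocks.

## 5 Proof of Theorem 2

Constants in $\lesssim$ and $\asymp$, and the positive constants $c,C$, depend only on $r,\gamma,a,b,B$.

Let $\mathcal F$ consist of at most $e^k$ functions with values in $[0,1]$, where $k\ge1$, and let $\nu_n$ be the empirical measure of $n$ points from $\nu$. Then

$$\mathbb E\max_{f\in\mathcal F}(\nu_nf-2\nu f)_++\mathbb E\max_{f\in\mathcal F}(\nu f-2\nu_nf)_+\lesssim k/n.\tag{8}$$

Indeed, $e^f\le1+2f$ and $e^{-f}\le1-f/2$. So $e^{n(\nu_nf-2\nu f)}$ and $e^{n(\nu f/2-\nu_nf)}$ have mean at most one, and Jensen's inequality gives (8).

The first lemma shows that the dictionaries approximate $g_0$, although neither $Q$ nor the brackets are known.

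**Lemma 5.** *Let $s,M,k,\epsilon$ be as in the definition of $\mathcal D_{s,k}$, with $M$ as in (4). Suppose that, for some $q>0$, at most $e^k$ brackets of size $\epsilon sq^{1/r}$ cover $\mathcal G_M$. Let $g$ represent the cell containing $g_0$, and put*

$$\Gamma=(|f_g-f_{g_0}|-2\epsilon)_+^2,\qquad\omega=sq\epsilon^p+\bar sk/n .$$

*Then $s\,\mathbb EQ\Gamma\lesssim\omega$. If $r<\infty$, then for all $U>0$ and $0<\delta\le1$,*

$$\mathbb E\,P(g<2s,\ 5s\le g_0\le U)\lesssim\omega+U(\delta/s)^r+A\delta^{-\gamma}/n.\tag{9}$$

*Proof.* To each bracket $[\alpha,\beta]$ attach the bounded functions

$$W=(f_\beta-f_\alpha-\epsilon)_+^2,\qquad F=\big(|f_\alpha-f_{g_0}|\vee|f_\beta-f_{g_0}|-2\epsilon\big)_+^2 .$$

Let $w=(\beta-\alpha)/s$. If $r\le2$, then $W\le5^{2-r}w^r$. If $2<r<\infty$, then $W\le\epsilon^{2-r}w^r$. If $r=\infty$, then $W=0$ almost everywhere. In every case $QW\lesssim q\epsilon^p$. By (8), the maximum $W_n$ of $Q_nW$ over the brackets satisfies $\mathbb EW_n\lesssim q\epsilon^p+k/n$.

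The brackets induce a partition with diameters at most $W_n$. So the cell $\mathcal C$ containing $g_0$ has diameter at most $W_n+1/n$. Let $\mathcal B_0$ be the set of brackets that meet $\mathcal C$. If $g'\in\mathcal C\cap[\alpha,\beta]$, then

$$F\le2(|f_{g'}-f_{g_0}|-\epsilon)_+^2+2W .$$

Hence $Q_nF\le4W_n+2/n$ on $\mathcal B_0$. Applying (8) to the family of all the functions $F$ gives

$$\mathbb E\max_{\mathcal B_0}QF\lesssim q\epsilon^p+k/n.\tag{10}$$

The first claim follows, since $\Gamma\le F$ for a bracket containing $g$.

For the second claim, compare the values of (6) at $g$ and at $g_0$:

$$P_n(g\le3s,\ g_0\ge5s)\le\max_{g'\in\mathcal C}P_n(g_0\le3s,\ g'\ge5s)\le\max_{\mathcal B_0}P_n(g_0\le3s,\ \beta\ge5s).$$

On the set $\{g_0\le3s,\beta\ge5s\}$ we have $F\ge1$, so its $P$-measure is at most $3sQF$. By (8) and (10),

$$\mathbb EP_n(g\le3s,\ g_0\ge5s)\lesssim\omega.\tag{11}$$

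Now take a second cover, by brackets of size $\delta$ as in (4), and let $[\alpha',\beta']$ contain $g$. Then

$$\{g<2s,\ 5s\le g_0\le U\}\subset\{\beta'\le3s,\ g_0\ge5s\}\cup\{\beta'-\alpha'>s,\ g_0\le U\}.$$

The last set has $P$-measure at most $U(\delta/s)^r$. The set $\{\beta'\le3s,g_0\ge5s\}$ is contained in the set in (11), and it belongs to a fixed family of at most $\exp(A\delta^{-\gamma})$ sets. One more application of (8) proves (9). ∎

The second lemma controls Step 2. Its last bound is what makes it unnecessary to know where to truncate the ratio.

**Lemma 6.** *Conditionally on the first block, every candidate $u$ at level $t$ satisfies*

$$\mathbb E\,\mathcal E_t(\hat u_t)\lesssim\mathcal E_t(u)+\bar t\,(k(u)+1)/n.\tag{12}$$

*Moreover, with $s_*=Bn^{1/a}$, every level $t\ge1$ satisfies*

$$\mathbb E\,\mathcal E_t(\hat u_t)\lesssim P(g_0>t)+(t/n)e^{-t/s_*}.\tag{13}$$

*Proof.* Put $v=g_0/t$ and $\Delta=|u-u_t^*|\le1$. By (2),

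$$e_t(u)\ge\tfrac t2\big(\Delta^2/2+\Delta|v-u_t^*|\big).$$

It follows that $t^2\Delta^2\le4te_t(u)$ and that $g_0\log^2(u/u_t^*)\le t(2+|v-u_t^*|)\Delta^2\le8e_t(u)$.

Let $\hat{\mathcal E}(u)=tQ_n(u-u_t^*)-P_n\log(u/u_t^*)$ and $\lambda=1/(24\bar t)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and the independence of the two samples,

$$\mathbb Ee^{\lambda n(\mathcal E_t(u)-\hat{\mathcal E}(u))}\le e^{12\lambda^2n\bar t\mathcal E_t(u)}=e^{\lambda n\mathcal E_t(u)/2}.$$

Define $V=\sup_u\big(\mathcal E_t(u)/2-\hat{\mathcal E}(u)-\operatorname{pen}(u)\big)_+$. Since $\lambda n\operatorname{pen}(u)=5k(u)$, we get $\mathbb Ee^{\lambda nV}\le1+\sum_{k\ge0}e^{-k}$. Hence $(\mathbb EV^2)^{1/2}\lesssim\bar t/n$. By the definition of $\hat u_t$,

$$\mathcal E_t(\hat u_t)/2\le V+\hat{\mathcal E}(u)+\operatorname{pen}(u).\tag{14}$$

Taking expectations proves (12).

For $1\le t<4s_*$, (13) follows from (12) with $u=1$, together with (3). Let $t\ge4s_*$, and let $\mathcal A$ be the event that the selected candidate has positive cost. Since $\hat{\mathcal E}(1)\le P_n(g_0>t)$, (14) gives

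$$\mathcal E_t(\hat u_t)\le\mathcal E_t(1)+2P_n(g_0>t)+2V\mathbf 1_{\mathcal A}.$$

If $u=1+w$ is selected and has cost $k$, then $nP_nw-ntQ_nw\ge120tk$. By (5), $P(g_0>s_*)\le s_*/n$, and so $Pw\le s_*Qw+s_*/n$. With $\lambda'=1/(4s_*)$ we have $\lambda'\le1\le\lambda't$, whence

$$\mathbb Ee^{\lambda'(nP_nw-ntQ_nw)}\le e^{2\lambda'nPw-nQw/2}\le e^{1/2}.$$

Therefore $\Pr(\mathcal A)\le\sum_{k\ge1}e^{4k+1/2-30kt/s_*}\lesssim e^{-2t/s_*}$. The Cauchy–Schwarz inequality now gives (13). ∎

**Choice of scales.** The following quantities are used only in the analysis. Put $N=n/A$ and $\rho=N^{-\theta}$.

- Let $\tau$ be the largest level with $2B\tau\le\rho^{1/(1+b)}$.
- Let $T$ be the smallest level with $T\ge B\rho^{-1/(a-1)}$.
- If $a<\infty$, let $S$ be the smallest level with $S\ge T^{(2r+1)/(3r)}$. If $a=\infty$, let $S=T$.

Then $\tau\le1\le S\le T\lesssim N^{1/a}$, and $[\tau,T]$ contains $O(\log(eN))$ levels. By (5),

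$$\tau Q(g_0<2\tau)\lesssim\rho,\qquad\sum_{t\ge T}P(g_0>t)\lesssim\rho.\tag{15}$$

Put $q_t=t^b$ on $[\tau,1]$ and $q_t=t^{-a}$ on $[1,T]$. If $b$ or $a$ is infinite, the corresponding interval contains $O(1)$ levels and we put $q_t=1$ there. For $\tau\le t\le T$,

$$Q(t/2\le g_0<5t)\lesssim q_t,\qquad\rho\lesssim tq_t,\qquad tq_t^{1/r}\lesssim1.\tag{16}$$

With $m_t=N(t\wedge1)$ and $1/\mu=1/r+1/\gamma$, define

$$\epsilon_t=\big[m_tq_t(tq_t^{1/r})^\gamma\big]^{-1/(p+\gamma)},\qquad\kappa_t=m_tq_t\epsilon_t^p=(\epsilon_ttq_t^{1/r})^{-\gamma},\qquad\eta_t=t\kappa_t/m_t,$$

$$\kappa'_t=(m_t^{1/r}/t)^\mu,\qquad\zeta_t=t\kappa'_t/m_t .$$

Here $\eta_t$ will be the error of an accurate fit at level $t$, and $\zeta_t$ that of a fit with constant tolerance.

**Lemma 7.** *For $\tau\le t\le T$,*

$$\zeta_t\lesssim\eta_t\lesssim\rho,\qquad\kappa_t^{-1/\gamma}\lesssim\epsilon_t\lesssim1,\qquad\kappa_t\gtrsim\kappa_t'\gtrsim1 .$$

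*Moreover,*
$$\sum_{\tau\le t\le T}\Big(\eta_t+\sum_{t<s\le S}\zeta_s\Big)\lesssim\ell_n\rho.\tag{17}$$

*Proof.* On each of $[\tau,1]$ and $[1,T]$, the sequence $\eta_t$ is geometric, with a ratio that depends only on the exponents. Substitution gives

$$\eta_1=N^{-\theta_0},\qquad\eta_\tau\asymp\rho\,(N\rho^{1/\theta_-})^{-\theta_0}\ \ (b<\infty),\qquad\eta_T\asymp\rho\,(N\rho^{1/\theta_+})^{-\theta_0}\ \ (a<\infty).\tag{18}$$

All three are $\lesssim\rho$, so $\eta_t\lesssim\rho$ throughout. Since $\eta_t=tq_t\epsilon_t^p$, the bounds on $\epsilon_t$ follow from (16). Next,

$$\kappa_t^{1/\mu}=(m_t^{1/r}/t)\,\epsilon_t^{p/r-1}\gtrsim m_t^{1/r}/t\gtrsim1,$$

where the last step uses $r>1$ and $T\lesssim N^{1/r}$. This proves the pointwise claims, which already imply (17) in the critical case.

Suppose the exponents are not critical. The sum of $\eta_t$ over either interval is $\lesssim\rho$ if the geometric ratio differs from one or the moment exponent is infinite. Otherwise $\eta_t$ is constant on that interval. Then (18) and noncriticality give $\eta_t\lesssim\rho N^{-c}$, and the sum is again $\lesssim\rho$.

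The double sum equals $\sum_{\tau<s\le S}\zeta_s\log_2(s/\tau)$, where

$$\zeta_s=\zeta_1s^{-\mu(1-1/r)}\quad(s\le1),\qquad\zeta_s=\zeta_1s^{1-\mu}\quad(s\ge1).$$

The terms with $s\le1$ contribute $\lesssim\zeta_\tau\lesssim\rho$. For the terms with $s>1$ there are three possibilities.

- If $a=\infty$ or $\mu>1$, they contribute $\lesssim\zeta_1\log(2/\tau)\lesssim\zeta_\tau$.
- If $a<\infty$ and $\mu<1$, they contribute $\lesssim\zeta_T(S/T)^{1-\mu}\log^2(eN)\lesssim\rho$, because $S/T\lesssim N^{-c}$.
- If $a<\infty$ and $\mu=1$, then $\theta_+=1-1/r=r/(r+\gamma)\ge\theta_0$ and $\zeta_1=N^{-\theta_+}$. Noncriticality forces $\theta<\theta_+$, so they contribute $\lesssim\zeta_1\log^2(eN)\lesssim\rho$. ∎

We now prove part (a) by applying Lemma 1. Put $a_2=a\wedge2$. The two truncation terms in that lemma are $\lesssim n^{-1}+n^{1-a_2}\lesssim\rho$. It remains to sum $\mathbb E\,\mathcal E_t(\hat u_t)$ over three ranges of levels.

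**Case a: $t<\tau$.** Use (12) with $u=2$. By (3) and (15), the sum is $\lesssim\rho+J/n\lesssim\rho$.

**Case b: $t>T$.** By (13) and (15), the sum is $\lesssim\rho+s_*/n\lesssim\rho$, since $\theta\le1-1/a$.

**Case c: $\tau\le t\le T$.** Put $t'=t\vee S$. For each level $t\le s\le t'$, let $g_s$ and $\Gamma_s$ be given by Lemma 5 with the following parameters.

- For $s=t$, take a dyadic tolerance $\epsilon\le1/8$ with $\epsilon\asymp\epsilon_t$, together with $q=q_t$ and $k_t=\lceil CA\kappa_t\rceil$.
- For $s>t$, take the tolerance $1/8$, together with $q=\kappa'_s/m_s$ and $k_s=\lceil CA\kappa'_s\rceil$.

The required bracket sizes are of order $\kappa_t^{-1/\gamma}$ and $(\kappa_s')^{-1/\gamma}$ respectively. By (4) and Lemma 7, for $C$ large enough these covers exist, $M\le e^{k_s}$, and the tolerances are admissible in Step 1. Since $\bar s/N=s/m_s$, the quantity $\omega$ is $\lesssim\eta_t$ for $s=t$ and $\lesssim\zeta_s$ for $s>t$.

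Let $u$ be the candidate (7) built from these functions. We claim that

$$e_t(u)\lesssim t\epsilon^2\mathbf 1\{t/2\le g_0<5t\}+\sum_{t\le s\le t'}s\Gamma_s+g_0\mathbf 1\{g_{t'}<2t',\ g_0\ge5t'\}.\tag{19}$$

First suppose that $g_0<5t$ and $u=u_t(g_t)$. Put $\Delta=|(g_t/t)\wedge5-g_0/t|$. Either $u=u_t^*$, or $u$ lies between $g_0/t$ and $(g_t/t)\wedge5$. So (2) gives $e_t(u)\le t\Delta^2/2$. If $\Delta>4\epsilon$, this is at most $2t\Gamma_t$. If $\Delta\le4\epsilon$, it is at most $8t\epsilon^2$, and $e_t(u)=0$ when $g_0<t/2$.

Next suppose that $g_s\ge2s$ for some $s>t$, so that $u=2$. By (3), $e_t(u)\le t\mathbf 1\{g_0<2t\}$. When $g_0<2t\le s$ we have $\Gamma_s\ge9/16$.

Finally suppose that $g_0\ge5t$. By (3), $e_t(u)\le g_0\mathbf 1\{u<2\}$, and $u<2$ implies $g_s<2s$ for all $t\le s\le t'$. If in addition $5s\le g_0<10s$ for one of these levels, then $\Gamma_s\ge1$ and $e_t(u)\le10s\Gamma_s$. Otherwise the last term of (19) applies. This proves the claim.

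If $a=\infty$, the last term of (19) vanishes almost everywhere, because $t'=T\ge B$. If $a<\infty$, apply (9) at level $t'$ with

$$U=T^{(r+2)/3},\qquad\delta=1\wedge\big(T^{(r-1)/3}/N\big)^{1/(r+\gamma)}.$$

Here $U(t')^{-r}\le T^{-(r-1)/3}$ and $T^{(r-1)/3}\lesssim N$. So the last two terms of (9) are $\lesssim N^{-r/(r+\gamma)}T^{-c}\lesssim\rho N^{-c}$. Also $P(g_0>U)\lesssim U^{1-a}\lesssim\rho N^{-c}$.

Integrate (19), using (16), Lemma 5 and $tq_t\epsilon^2\lesssim\eta_t$. The penalty satisfies $\bar t\,k(u)/n\le\sum_s\bar sk_s/n$, so it is bounded by the sum of the quantities $\omega$. Thus (12) gives

$$\mathbb E\,\mathcal E_t(\hat u_t)\lesssim\eta_t+\sum_{t<s\le S}\zeta_s+\rho N^{-c}.$$

By (17), the sum over these levels is $\lesssim\ell_n\rho$. Together with (1), this proves part (a).

For part (b), consider one ordering of the blocks. By (1), the error in Step 3 is $\mathbb L_n-K(\hat g)+R$, where

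$$R=(P_n-P)z-(Q_n-Q)(\hat g-g_0),\qquad z=\log(\hat g/g_0).$$

The $Q$-integrand of $K(\hat g)$ is $\chi=g_0(e^z-1-z)$, with $\chi=\hat g$ where $g_0=0$. On $\{|z|>1\}$ we have $g_0|z|+|\hat g-g_0|\lesssim\chi$. On $\{|z|\le1\}$ we have

$$g_0z^2\lesssim\chi,\qquad(\hat g-g_0)^2\lesssim g_0\chi,\qquad|\hat g-g_0|\le2g_0 .$$

The von Bahr–Esseen inequality [19] gives $\mathbb E|(Q_n-Q)f|\lesssim n^{1/a_2-1}\|f\|_{L_{a_2}(Q)}$. Fix $y\ge1$. Use first moments on $\{|z|>1\}$, this inequality for the $Q$-term on $\{|z|\le1,\,g_0>y\}$, and second moments for the rest. This yields

$$\mathbb E\big[|R|\,\big|\,\hat g\big]\lesssim K(\hat g)+\sqrt{yK(\hat g)/n}+n^{1/a_2-1}\|g_0\mathbf 1\{g_0>y\}\|_{L_{a_2}(Q)}.\tag{20}$$

Since $P\log^2g_0\lesssim1$, we also have

$$\mathbb E|\mathbb L_n|\lesssim n^{1/a_2-1}\le n^{-1/2}+n^{-\theta}.\tag{21}$$

Taking $y=1$ and using part (a) proves the risk bound.

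If $\theta>1/2$, then $a>2$ and $\mathbb EK(\hat g)=o(n^{-1/2})$. Taking $y=n^{1/4}$ in (20) gives $\mathbb E|R|=o(n^{-1/2})$. Averaging over the three orderings gives $\hat D_K-D_K=\mathbb L_{3n}+o_P(n^{-1/2})$, and the central limit theorem completes the proof. ∎

## 6 Proof of Theorem 3

We keep the midpoint argument of [11, Lemma 4] and sharpen the bounds on its two empirical processes. Use $\rho,\tau,T,\eta_t$ from Section 5 with $N=n$. Constants may now depend on $A$. For $r=2$,

$$\eta_\tau=(n\tau^{\gamma/2})^{-2/(2+\gamma)}\lesssim\rho,\qquad\eta_T=T(nT^\gamma)^{-2/(2+\gamma)}\lesssim\rho,\qquad T/n\lesssim\rho .$$

**A maximal inequality.** Let $\|f\|_{\nu,*}^2=2\nu(e^{|f|}-1-|f|)$ define the Bernstein norm. Lemma 3.4.3 of [18] states that a class $\mathcal F$ whose members have norm less than $x$ satisfies

$$\mathbb E\sup_{\mathcal F}|(\nu_n-\nu)f|\lesssim j+j^2/x^2,\qquad j=n^{-1/2}\int_0^x\sqrt{1+\mathcal H^B_\delta(\mathcal F,\|\cdot\|_{\nu,*})}\,d\delta .$$

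Now let $\mathcal F$ be any class with entropy at most $V\delta^{-\gamma}$ in this norm, and put $\varsigma^2=(V/n)^{2/(2+\gamma)}+1/n$. For the members of norm less than $x$, the bound above is $\lesssim x\varsigma$ whenever $x\ge\varsigma$. Summing over dyadic shells shows that

$$W=\sup_{\mathcal F}\frac{|(\nu_n-\nu)f|}{\varsigma^{1/2}(\|f\|_{\nu,*}\vee\varsigma)^{3/2}}$$

has $\mathbb EW\lesssim1$. By Young's inequality, for any fixed $c>0$,

$$|(\nu_n-\nu)f|\le c\|f\|_{\nu,*}^2+\Omega\quad\text{for all }f\in\mathcal F,\qquad\mathbb E\,\Omega^{1/4}\lesssim(\varsigma^2)^{1/4},\tag{22}$$

where $\Omega=C\varsigma^2(1+W^4)$.

**The basic inequality.** Put $Z(g)=P_n\log(g/g_0)-Q_n(g-g_0)$, $\bar g=(g+g_0)/2$ and $h^2=h_Q^2(g_0,g)$. Concavity gives $Z(g)\le2Z(\bar g)$. Using (1) and $h_Q^2(g_0,\bar g)\ge h^2/16$,

$$Z(g)+h^2/4\le2(P_n-P)\log(\bar g/g_0)-(Q_n-Q)(g-g_0).\tag{23}$$

Fix a power of two $M\ge1\vee I(g_0)$, and let $g$ range over $\mathcal G_M$.

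**The process under $P$.** Let $F_g=\log\frac{\bar g\vee\tau}{g_0\vee\tau}\ge-\log2$. It differs from $\log(\bar g/g_0)$ by at most $\log_+(2\tau/g_0)$, whose $P$-mean is $\lesssim\rho$ by (15).

For $x\ge-\log2$ we have $e^{|x|}-1-|x|\lesssim(e^{x/2}-1)^2$. Hence $\|F_g\|_{P,*}^2\lesssim h^2$. For a bracket $[\alpha,\beta]$, since $g_0\le2\bar\alpha$,

$$\|F_\beta-F_\alpha\|_{P,*}^2\lesssim Q\Big(\sqrt{\bar\beta\vee\tau}-\sqrt{\bar\alpha\vee\tau}\Big)^2\le Q(\beta-\alpha)^2/\tau .$$

So (22) applies to $\{F_g\}$ with $V\asymp(M/\sqrt\tau)^\gamma$ and $\varsigma^2\lesssim M\eta_\tau+1/n\lesssim M\rho$.

**The process under $Q$.** Write

$$g-g_0=\sum_{t<MT}t\,(u_t(g)-u_t^*)+\big[(g-MT)_+-(g_0-MT)_+\big].$$

The last term is bounded in absolute value by $G_M\mathbf 1\{G_M>MT\}$, whose $Q$-mean is $\lesssim M\rho$.

The differences $\sqrt{tu_t(g)}-\sqrt{tu_t^*}$ have a common sign, and their sum over all levels is $\sqrt g-\sqrt{g_0}$. Therefore $\sum_ttQ(u_t(g)-u_t^*)^2\le16h^2$.

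For functions bounded by one, the Bernstein and $L_2$ norms are equivalent. So (22) applies to $\{u_t(g)-u_t^*\}$ with $V\asymp(M/t)^\gamma$. Call the resulting scale $\varsigma_t$. Since $\gamma<2$, the sequence $t\varsigma_t^2$ increases geometrically, and

$$\sum_{t<MT}(t\varsigma_t^2)^{1/4}\lesssim\big(M(\eta_T+T/n)\big)^{1/4}\lesssim(M\rho)^{1/4}.$$

**Conclusion.** Take $c$ in (22) small, and insert these bounds in (23). Since $x\mapsto x^{1/4}$ is subadditive, there is a random variable $\Omega_M\ge0$ with

$$Z(g)+h^2/8\le\Omega_M\quad\text{for all }g\in\mathcal G_M,\qquad\mathbb E\,\Omega_M^{1/4}\lesssim(M\rho)^{1/4}.$$

Summing over the powers of two $M$ shows that $\sup_M\Omega_M/(M^{3/2}\rho)=O_P(1)$. By the optimality of $\tilde g$,

$$\frac{\lambda_n}2\big(I^2(\tilde g)-I^2(g_0)\big)\le Z(\tilde g)\le O_P(\rho)\,\big(1\vee I(g_0)\vee I(\tilde g)\big)^{3/2}-\tfrac18h_Q^2(g_0,\tilde g).$$

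Since $\rho=O(\lambda_n)$, this gives first $I(\tilde g)=O_P(1)$, and then $h_Q^2(g_0,\tilde g)+|Z(\tilde g)|=O_P(\lambda_n)$. The remaining claims follow from $\tilde D_K-D_K=\mathbb L_n+Z(\tilde g)$, (21) and the central limit theorem. ∎

## 7 Proof of Theorem 4

Let $Q_\circ$ be Lebesgue measure on $[0,1]$. Choose $t,q,\epsilon>0$ with $q\le1/4$, $tq\le1/4$ and $\epsilon\le1/2$. Let $g_\circ$ equal $t$ on $[0,q]$ and $(1-tq)/(1-q)$ elsewhere, and put $dP_\circ=g_\circ\,dQ_\circ$.

Let $\xi_1,\dots,\xi_L$ be Rademacher functions on $[0,q]$, extended by zero, where

$$L=\big\lceil\exp\big(3nq(t\wedge1)\epsilon^2\big)\big\rceil .$$

Define $L$ alternatives as follows.

- If $t\le1$, put $Q_i=Q_\circ$ and $dP_i=(1+\epsilon\xi_i)\,dP_\circ$. The ratio is $g_i=g_\circ(1+\epsilon\xi_i)$.
- If $t>1$, put $P_i=P_\circ$ and $dQ_i=(1+\epsilon\xi_i)\,dQ_\circ$. The ratio is $g_i=g_\circ/(1+\epsilon\xi_i)$.

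**Testing.** By orthogonality, the $\chi^2$ divergence of the uniform mixture of the alternative sampling laws from the null sampling law is

$$L^{-1}\big[(1+q(t\wedge1)\epsilon^2)^{3n}-1\big]\le1 .$$

The total variation distance is thus at most $1/2$. So every test of the null errs with probability at least $1/4$ under one of the hypotheses. Direct calculation gives

$$D_K(P_i,Q_i)-D_K(P_\circ,Q_\circ)\ge tq\epsilon^2/2,\qquad h_{Q_\circ}^2(g_\circ,g_i)\gtrsim tq\epsilon^2,\qquad h^2_{Q_i}\ge h^2_{Q_\circ}/2 .$$

Thresholding $|\check D-D_K(P_\circ,Q_\circ)|$ or $h_{Q_\circ}(g_\circ,\check g)$ yields a test. Hence, for either loss, any estimator incurs loss $\gtrsim tq\epsilon^2$ with probability at least $1/4$ under some hypothesis.

**Parameters.** We use the following choices.

| Regime | $t$ | $q$ | $\epsilon$ | Order of $tq\epsilon^2$ |
|---|---|---|---|---|
| $r\ge2$ | $1$ | $1/4$ | $n^{-1/(2+\gamma)}/2$ | $n^{-\theta_0}$ |
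| $r<2$ | $1$ | $n^{-\theta_0}/4$ | $1/2$ | $n^{-\theta_0}$ |
| $b<\infty$ | $n^{-\theta_-/(1+b)}$ | $t^b/4$ | $1/2$ | $n^{-\theta_-}$ |
| $a<\infty$ | $n^{\theta_+/(a-1)}$ | $t^{-a}/4$ | $1/2$ | $n^{-\theta_+}$ |

All the ratios lie between $g_\circ/2$ and $2g_\circ$. So in every row, (5) and the envelope bound hold with $B$ independent of $n$. In every row we also have

$$nq(t\wedge1)\epsilon^2\le(\epsilon tq^{1/r})^{-\gamma}.$$

Under each of $Q_\circ,Q_1,\dots,Q_L$, the whole family lies in one bracket of size $3\epsilon tq^{1/r}$. At smaller scales $\delta\le1$, its entropy is at most $\log(L+1)\lesssim\delta^{-\gamma}$. Thus (4) holds with $A$ independent of $n$.

For the term $n^{-1/2}$, take $Q=Q_\circ$ and the two ratios $1+\epsilon\xi$ with $\epsilon\in\{1/4,\ 1/4+1/(4\sqrt n)\}$, where $\xi$ is a Rademacher function on $[0,1]$. Their divergences differ by $\gtrsim n^{-1/2}$, while the sampling laws have $\chi^2$ divergence at most $e^{1/5}-1$. The same testing argument applies.

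**One class for all $n$.** We have used countably many finite families. Transport them affinely, together with their measures, onto disjoint subintervals of $[0,1]$. Extend each ratio by $1$ outside its subinterval, and let $\mathcal G_1$ be the union. Under a measure $Q$ from one family, the members of all other families equal $1$ almost everywhere. They add one bracket of size zero and raise the envelope by at most $1$. Enlarging $A$ and $B$ completes the proof. ∎

## References

[1] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.

[2] T. B. Berrett and R. J. Samworth. Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.* 51, 2023.

[3] B. Bilodeau, D. J. Foster and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *Ann. Statist.* 51, 2023.

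[4] L. Birgé. On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71, 1986.

[5] L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.

[6] Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48, 2020.

[7] H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.

[8] J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.

[9] R.-R. Liu, J. Fan, L. Shi and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

[10] G. Lugosi and A. B. Nobel. Adaptive model selection using empirical complexities. *Ann. Statist.* 27, 1999.

[11] X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by penalized convex risk minimization. *NIPS*, 2007.

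[12] X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* 56, 2010. Theorem numbers refer to arXiv:0809.0853.

[13] A. Rakhlin, K. Sridharan and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23, 2017.

[14] M. D. Reid and R. C. Williamson. Information, divergence and risk for binary experiments. *J. Mach. Learn. Res.* 12, 2011.

[15] B. Rhodes, K. Xu and M. U. Gutmann. Telescoping density-ratio estimation. *NeurIPS*, 2020.

[16] A. Schick. On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14, 1986.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

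[20] S. Xu, Z. Yu and J. Huang. Estimating unbounded density ratios: applications in error control under covariate shift. arXiv:2504.01031, 2025.

[21] W. Zellinger, S. Kindermann and S. V. Pereverzyev. Adaptive learning of density ratios in RKHS. arXiv:2307.16164, 2023.
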